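\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{{\cal G}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cA}{{\cal A}}
\newcommand{\vt}{\vartheta}
\newcommand{\lo}{\theta^{\rm lo}}

\title{The Learning Curve of Hierarchical Learning\\ in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to singular learning theory, the Bayesian generalization error of a hierarchical model is $\lambda/n+o(1/n)$, where $n$ is the sample size and $\lambda$ is the real log canonical threshold. The proof requires the model to be analytic in its parameter, which excludes ReLU networks. For these networks the free energy has been bounded from above, but the existence of an asymptotic learning curve has had to be assumed.

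We prove the formula $\lambda/n+o(1/n)$ for regression with bounded inputs by ReLU networks of every fixed depth and width. The true function may be any function that the network realizes, however degenerate. We also prove that $n$ times the generalization error converges in distribution. In contrast with the analytic case, the mean of the limit can be smaller than $\lambda$: part of the learning curve, or all of it, can come from samples of vanishing probability.
\end{abstract}

\section{Introduction}

A learning curve gives the average generalization error as a function of the sample size. For analytic models with a realizable true distribution, singular learning theory shows that the Bayesian learning curve is $\lambda/n+o(1/n)$, even when the Fisher information degenerates \cite{W01,W09}. This formula gives the real log canonical threshold $\lambda$ its statistical meaning, and motivates the work on bounding and estimating it \cite{Kur,Lau}. Watanabe \cite{W26} recently used it to compare single-layer learning with hierarchical learning in wide $\tanh$ networks.

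The ReLU function $(u)_+=\max(u,0)$ is not analytic, and the theory does not apply to it. Wei et al.\ \cite{Wei} pointed this out and estimated the coefficient of $1/n$ in ReLU networks by experiment. Nagayasu and Watanabe \cite{NW} bounded the free energy of overparametrized deep ReLU networks. They deduced a bound on the generalization error under the assumption that it has an asymptotic expansion. There are two difficulties. The generalization error is an increment of the free energy, so even an expansion of the free energy with remainder $o(1)$ would not determine it. Moreover, a ReLU network can produce a narrow bump at a great many locations, so the normalized log likelihood process need not be tight. Related failures of tightness are known for likelihood ratio statistics \cite{Har,Fuk}.

In this paper, we prove that the learning curve of a ReLU network is nevertheless $\lambda/n+o(1/n)$. We split the error of the network into finitely many affine pieces. Each group of pieces has an energy, and also an entropy that measures how many alternatives to it the prior offers. The data resolve the group when its log likelihood exceeds its entropy, as in the random energy model \cite{Der} and its nonhierarchical version \cite{BK}. We locate these thresholds to within less than a standard deviation of the log likelihood. This precision reduces the generalization error to finite-dimensional integrals, whose convergence follows from o-minimality.

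\section{Free Energy and Generalization Error}

This section fixes the model and the assumptions. For $x\in[-1,1]^M$, $y\in\RR^N$ and $w\in\RR^d$, the learning machine is
\[
p(y|x,w)=(2\pi)^{-N/2}\exp\left(-\tfrac12|y-f(x,w)|^2\right),
\]
with prior density $\varphi(w)$. We also write $\varphi$ for the prior measure. The sample $(X^n,Y^n)$ consists of $n$ independent pairs with density $q(x)p(y|x,w_0)$. Put
\[
\delta_w(x)=f(x,w)-f(x,w_0),\qquad K(w)=\frac12\int|\delta_w(x)|^2q(x)\,dx .
\]
Let $p(y|x,X^n,Y^n)$ be the posterior mean of $p(y|x,w)$. The generalization error and its average are
\[
\cG_n=\iint q(x)p(y|x,w_0)\log\frac{p(y|x,w_0)}{p(y|x,X^n,Y^n)}\,dx\,dy,
\qquad G(n)=\EE[\cG_n].
\]
If $F(n)$ is the expected minus log marginal likelihood and $S$ is the conditional entropy of the true distribution, then
\begin{equation}\label{eq:GF}
G(n)=F(n+1)-F(n)-S .
\end{equation}

We call a set or function \emph{definable} if it is definable in the o-minimal structure $\RR_{\rm an,exp}$ \cite{DMM}. This class contains the semialgebraic functions, the restrictions of analytic functions to compact boxes, $\exp$ and $\log$. It is closed under composition and under taking suprema over variables. We make three assumptions.
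\begin{itemize}
\item[(A1)] The function $f$ is semialgebraic. On $|w|\le r$ it is Lipschitz in $(x,w)$, with a constant bounded by a polynomial in $r$. There is $J$ such that, for each $w$, the cube is a union of at most $J$ simplices with disjoint interiors, on each of which $\delta_w$ is affine.
\item[(A2)] The density $q(x)$ is globally subanalytic and lies between two positive constants on the cube.
\item[(A3)] The density $\varphi$ is definable and bounded below by a positive constant near $w_0$. For some $c>0$, $\int e^{c|w|}d\varphi<\infty$.
\end{itemize}
Assumption (A1) holds for every network built from affine layers, ReLU or leaky ReLU units, max pooling and skip connections, with or without biases and weight sharing. Indeed, each activation pattern defines a polytope with a bounded number of facets. The uniform input distribution and the Gaussian prior of \cite{W26} satisfy (A2) and (A3).

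\section{Main Result}

\begin{theorem}\label{thm:1}
Assume (A1)--(A3). The limit
\begin{equation}\label{eq:lambda}
\lambda=\lim_{\varepsilon\to+0}\frac{\log\varphi\{w:K(w)\le\varepsilon\}}{\log\varepsilon}\in[0,d/2]
\end{equation}
exists, and
\[
G(n)=\frac{\lambda}{n}+o\left(\frac1n\right).
\]
\end{theorem}

The number (\ref{eq:lambda}) is the supremum of the $s\ge0$ with $\int K^{-s}d\varphi<\infty$, so it is the real log canonical threshold in the usual sense. No genericity of $w_0$ is assumed.

\begin{theorem}\label{thm:2}
Assume (A1)--(A3). Then $n\cG_n$ converges in distribution to a random variable whose mean is at most $\lambda$. The inequality can be strict. Let $M=N=1$, $w_0=0$ and
\begin{equation}\label{eq:tent}
f(x,w)=(|w_1|-|x-w_2|)_+,
\end{equation}
with $q$ uniform on $[-1,1]$ and $\varphi$ uniform on $[-1/2,1/2]^2$. Then $nG(n)\to1/3$, while $n\cG_n\to0$ in probability.
\end{theorem}

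We note two consequences. By eq.(\ref{eq:GF}) and Theorem \ref{thm:1}, any bound $F(n)\le nS+\bar\lambda\log n+O(1)$ implies $G(n)\le\bar\lambda/n+o(1/n)$. Under (A1)--(A3), the conditional bound of \cite{NW}, which does not grow with the number of redundant layers, therefore holds unconditionally. Next, take the setting of \cite{W26} with ReLU in place of $\tanh$, so that $f=\sum_{h=1}^Ha_h(b_h\cdot x)_+$ and the true function is zero. Since $K\le C|a|^2|b|^2$, hierarchical learning satisfies
\[
\lim_{n\to\infty}nG(n)=\lambda\le H\min(M,N)/2 .
\]
This is at most the coefficient $HN/2$ given in \cite{W26} for single-layer learning.

The theorems are proved in Sections \ref{sec:prep}--\ref{sec:proof}. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on $f$, $w_0$, $q$ and $\varphi$.

\section{Reduction to a Gaussian Model}\label{sec:prep}

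This section prepares a lemma on integrals, replaces the sample by white noise, and describes the geometry of affine pieces.

\subsection{Integrals of definable functions}

We use two facts from \cite[Sections 3 and 4]{DMM}. Definable functions are given piecewise by terms in the field operations, restricted analytic functions, $\exp$ and $\log$. If one model of the theory of $\RR_{\rm an}$ is generated over another by a single element, then its group of archimedean classes has rational rank at most one over that of the smaller model. The proof below adapts asymptotic integration in Hardy fields \cite{Ros}.

\begin{lemma}\label{lem:tame}
Let $g(t,x)\ge0$ be definable and $I(t)=\int g(t,x)\,dx$. For each $\eta>0$ there is a definable $\hat I$, with values in $[0,\infty]$, such that $(1+\eta)^{-1}\hat I\le I\le(1+\eta)\hat I$. In particular, if $t\in\RR$, then $I(t)$ has a limit in $[0,\infty]$ as $t\to\infty$.
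\end{lemma}

\begin{proof}
By Fubini's theorem we may take $x\in\RR$. A fiber on which $g=\infty$ at infinitely many points has infinite integral, so we may take $g$ finite. It suffices to find finitely many definable functions $P(t,x)$ such that, for each $t$ and all but finitely many $x$ with $g(t,x)>0$, one of them has $\partial_xP/g$ within a prescribed distance of $1$. Cell decomposition then gives $\hat I$ as a sum of increments of these functions.

By the compactness theorem of logic, we may fix $(t,x)$ in an elementary extension of $\RR_{\rm an,exp}$, with $g(t,x)>0$ and $x$ outside the definable closure $k$ of $\RR$ and $t$. We work with germs at $x$ of $k$-definable functions. Write $u\prec v$ if $u/v$ is infinitesimal, $u\asymp v$ if $u/v$ and $v/u$ are bounded by real numbers, and $u^\dagger=u'/u$. We need $P$ with $P'\asymp g$, since a real multiple of $P$ then works. Call $u\ne0$ \emph{new} if it is not $\asymp$ to an element of $k$. Then
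\begin{equation}\label{eq:small}
\epsilon\ \mbox{bounded and}\ u\ \mbox{new}\quad\Longrightarrow\quad\epsilon'\prec u^\dagger .
\end{equation}
Otherwise, for some real $r$, we would have $|\epsilon|\le r$ and $|u^\dagger|\le r|\epsilon'|$ on a $k$-definable interval around $x$ on which $\epsilon$ is monotone. On this interval $\log|u|$ varies by at most $2r^2$. Hence $u\asymp u(x_0)$ for a point $x_0\in k$ of the interval, a contradiction.

Let $k_1$ be the $\RR_{\rm an}$-definable closure of $k$, $x$, and the finitely many values of $\exp$ and $\log$ in a term for $g$. It is closed under differentiation, and its archimedean classes have finite rational rank over those of $k$. By (\ref{eq:small}), $v^\dagger\prec u^\dagger$ whenever $u$ is new and $v\ne0$ is not. Hence, if $u_1,\dots,u_l$ are new and $u_1^\dagger\succ\dots\succ u_l^\dagger$, then every nontrivial product of their integer powers is new. The rank therefore bounds $l$.

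If $g\asymp a\in k$, take $P=ax$. Otherwise choose a new $u\in k_1$ with $u^\dagger$ minimal for $\prec$, and put $h=g/u^\dagger$. If $h\asymp a\in k$, take $P=a\log|u|$. If $h$ is new, then $\epsilon=u^\dagger/h^\dagger$ is bounded. By (\ref{eq:small}), $P=h\epsilon$ satisfies $P'=g(1+\epsilon'/u^\dagger)\asymp g$.
\end{proof}

The limit (\ref{eq:lambda}) exists by Lemma \ref{lem:tame}, and $\varphi\{K\le\varepsilon\}\ge c\varepsilon^{d/2}$ gives $\lambda\le d/2$.

\subsection{The white noise model}

Let $W$ be the isonormal Gaussian process on $L^2(q;\RR^N)$. We write $\theta\cdot\theta'$ and $|\theta|$ for the inner product and norm of this space. For $Y=h+W$, put
\[
Y(\theta)=h\cdot\theta+W(\theta),\qquad L_Y(\theta)=\exp(Y(\theta)-|\theta|^2/2),\qquad L=L_W .
\]
The Cameron--Martin formula $\EE[L(h)\psi(W)]=\EE[\psi(h+W)]$ gives
\begin{equation}\label{eq:CM}
\PP(h+W\in\Omega)\le e^{|h|^2/2}\,\PP(W\in\Omega)^{1/2}.
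\end{equation}
For real $n>0$, put $\theta(w)=\sqrt n\,\delta_w$, $Z_n(B)=\int_BL(\theta)\,d\varphi$ and $Z_n=Z_n(\RR^d)$. With $\langle\ \rangle$ denoting the posterior average, define
\[
m_n=\langle\theta\rangle,\qquad g(n)=\EE|m_n|^2 .
\]
The Cameron--Martin formula and Gaussian integration by parts give
\begin{equation}\label{eq:g}
g(n)=-\int\EE\left[\frac{W(\theta)}{Z_n(\theta+W)}\right]d\varphi=-2n\frac{d}{dn}\EE\log Z_n ,
\end{equation}
where $Z_n(Y)$ means that $L_Y$ replaces $L$.

Suppose that for each $w\in B$ there is a unit vector $e(w)$ with $\theta(w)\cdot e(w)\ge\sqrt s$. Let $\Omega$ be the event that $W(e(w))\le0.9\sqrt s$ for all $w\in B$. Then $\EE[L(\theta)1_\Omega]\le e^{-s/200}$ on $B$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
\EE\sqrt{Z_n(B)}\le\sqrt{\varphi(B)}\left(e^{-s/400}+\PP(\Omega^c)^{1/2}\right).
\end{equation}

\begin{lemma}\label{lem:wn}
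If $g(n)$ converges, then its limit is $2\lambda$ and $nG(n)\to\lambda$. If in addition $|m_n|^2/2$ converges in distribution, then $n\cG_n$ has the same limit distribution.
\end{lemma}

\begin{proof}
Given $X^n$, the original posterior has the same form as the white noise posterior, with $\theta^\circ(w)=(\delta_w(X_i))_{i\le n}\in\RR^{nN}$ in place of $\theta(w)$. On the ball $|w|\le\log^2n$, the function $\delta$ is bounded by $\log^an$ and has Lipschitz constant at most $\log^an$, for some $a$. Let $B_n$ be the part of the ball where $|\theta|^2\le\log^{2a+2}n$. By the Lipschitz bound and (A2), $\sup_x|\delta_w|\le n^{-c}$ on $B_n$. Apply Bernstein's inequality on a net of $n^{O(1)}$ points. Outside an event of probability $e^{-c\log^2n}$, we obtain $|\theta^\circ|\ge|\theta|/2$ on the rest of the ball, and
\begin{equation}\label{eq:gram}
|\theta^\circ(w)\cdot\theta^\circ(w')-\theta(w)\cdot\theta(w')|\le n^{-c}\qquad(w,w'\in B_n).
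\end{equation}

In both models, Jensen's inequality on $\{|w-w_0|\le1/n\}$ gives $\EE Z_n^{-1/2}\le n^C$. Hence
\[
\EE\langle1_B\rangle\le\EE(Z_n(B)/Z_n)^{1/4}\le n^C\bigl(\EE\sqrt{Z_n(B)}\bigr)^{1/2}.
\]
For the shells $i\le|w|<i+1$ outside the ball, we use $\EE\sqrt{Z_n(B)}\le\sqrt{\varphi(B)}$ and (A3). For the ball minus $B_n$, we use (\ref{eq:test}), with $e(w)$ the direction of the vector at the nearest net point. For every fixed $p$ this gives, in both models,
\begin{equation}\label{eq:loc}
\EE\sqrt{Z_n(B_n^c)}+\EE\langle(1+|w|)^p1_{B_n^c}\rangle=O(e^{-c\log^2n}).
\end{equation}
Jensen's inequality gives $-2\log\EE\sqrt{Z_n}\le-\EE\log Z_n\le1-\log\varphi\{K\le1/n\}$. By (\ref{eq:loc}), both sides are $\lambda\log n+o(\log n)$. By (\ref{eq:g}), the only possible limit of $g$ is $2\lambda$.

In the original model, let $\pi=\langle1_{B_n^c}\rangle$. Let $m^\circ$ and $r(x,\xi)$ be the posterior means, conditional on $B_n$, of $\theta$ and of $\exp(\xi\cdot\delta_w(x)-|\delta_w(x)|^2/2)$. Here $\xi$ is the standard normal test noise. We have $\EE_\xi r=1$, and $r-1-\xi\cdot m^\circ(x)/\sqrt n$ is of second order in $\delta$. Taylor expansion therefore gives, uniformly in $0<\beta<1$,
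\[
-n\EE_{x,\xi}\log r=\tfrac12|m^\circ|^2+O(n^{-c}),\qquad
\frac n\beta(1-\EE_{x,\xi}r^\beta)=\tfrac{1-\beta}2|m^\circ|^2+O(n^{-c}).
\]
The inequality $-\log u\ge(1-u^\beta)/\beta$, the subadditivity of $u^\beta$, and convexity give
\[
(1-\EE_{x,\xi}r^\beta-\pi^\beta)/\beta\le\cG_n\le-\EE_{x,\xi}\log r+\langle K1_{B_n^c}\rangle .
\]
Take $\beta=(\log n)^{-1/2}$. Then $n\cG_n$ lies between $(1-\beta)|m^\circ|^2/2$ and $|m^\circ|^2/2$, up to errors that tend to zero in $L^1$.

Finally, interpolate linearly between the two covariances on $B_n$. Let $\psi$ have bounded first and second derivatives. By Gaussian integration by parts and (\ref{eq:gram}), the derivative of $\EE\psi(|\langle\theta\rangle|^2)$ along the interpolation is $O(n^{-c}\log^Cn)$. Together with (\ref{eq:loc}), this shows $\EE\psi(|m^\circ|^2)-\EE\psi(|m_n|^2)\to0$, and both claims follow.
\end{proof}

\subsection{Profiles}

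A \emph{profile} is an affine map times the indicator of a simplex in the cube. The \emph{correlation} of two nonzero profiles is $|p\cdot p'|/(|p||p'|)$. We call $p$ and $p'$ \emph{close} if both have norm at most $2$, or if both have norm greater than $2$ and $|p-p'|\le1$.

\begin{lemma}\label{lem:box}
There are a constant $D$ and a countable Borel partition of the profiles into \emph{boxes}, with the following properties for every profile $p\ne0$.
\begin{itemize}
\item[(a)] Profiles in the same box are close.
\item[(b)] For $r\ge2$, the profiles of norm at most $r$ whose correlation with $p$ is at least $1/r$ meet at most $r^D$ boxes.
\item[(c)] The supremum of $W(p')$, over the unit profiles $p'$ whose correlation with $p$ is at least $1/2$, has expectation at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p$ and $p'$ be as in (b), with simplices $\Delta$ and $\Delta'$. Every profile satisfies $\sup_x|p(x)|\le C|p|/\sqrt{{\rm vol}\,\Delta}$. Hence ${\rm vol}(\Delta\cap\Delta')\ge c\sqrt{{\rm vol}\,\Delta\;{\rm vol}\,\Delta'}/r$. After an affine change of variables that makes $\Delta$ the standard simplex, $\Delta\cap\Delta'$ has volume at least $c/r^2$ and $\Delta'$ has volume at most $Cr^2$. By convexity, $\Delta\cap\Delta'$ contains a ball of radius $r^{-C}$, so $\Delta'$ has diameter at most $r^C$. The vertices of $\Delta'$ and the coefficients of the rescaled $p'$ are thus bounded by $r^C$. Changing them by $\varepsilon$ changes $p'$ by at most $r^C\sqrt\varepsilon$ in norm. Therefore the set in (b) is covered by $r^C$ sets of diameter $1/(10r)$. Dudley's entropy bound gives (c).

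Let $\{|p|\le2\}$ be one box. Let the other boxes be the Voronoi cells of a maximal $1/4$-separated subset of $\{|p|>2\}$. Then (a) holds. The centers of the cells that meet one covering set are $1/4$-separated, have norm at most $r+1$, and have mutual correlations at least $1/2$. By the covering bound there are at most $r^C$ of them. This proves (b).
\end{proof}

From now on $n$ is a large reference sample size, and the actual sample size is $tn$ with $1\le t\le2$. By (A1) and definable choice,
\[
\vt(w):=\sqrt n\,\delta_w=\vt_1(w)+\dots+\vt_J(w),
\]
where the $\vt_j$ are mutually orthogonal profiles, possibly zero. We order them so that their \emph{energies} $E_j=|\vt_j|^2$ satisfy $E_1\le\dots\le E_J$. Parametric integrals of globally subanalytic functions are definable \cite{CLR}, so all inner products $\vt_j(w)\cdot\vt_k(w')$ are definable. Below, definable means jointly definable in $n$ and the other variables.

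Put $\theta_j=\sqrt t\,\vt_j$ and $\theta=\sqrt t\,\vt$. For $A\subset\{1,\dots,J\}$, the symbols $\vt_A$, $\theta_A$ and $E_A$ denote sums over $j\in A$. A prime denotes evaluation at $w'$. We write $w\sim_Aw'$ if $\vt_j$ and $\vt'_j$ are close for all $j\in A$. The \emph{$A$-box} $[w]_A$ is the set of $w'$ for which $\vt_j$ and $\vt_j'$ lie in the same box for all $j\in A$.

\section{Order of the Marginal Likelihood}\label{sec:order}

In this section we normalize the prior so that the marginal likelihood has order one. We also construct a function $T(w)$ that is large on parameters which contribute little to it.

\begin{lemma}\label{lem:order}
There are definable functions $z(n)>0$ and $T(w)\in[0,E_J(w)]$, independent of $t$, and a constant $D_1$ with the following properties. Put $\mu=\varphi/z(n)$, $Z(B)=\int_BL(\theta)\,d\mu$ and $Z=Z(\RR^d)$. For $s\ge1$,
\begin{gather}
\mu\{T\le s\}\le Cs^{D_1},\label{eq:mass}\\
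\EE\sqrt Z\le C,\qquad\EE\sqrt{Z(\{T>s\})}\le Ce^{-cs},\label{eq:tail}\\
\PP(Z<1/s)\le C\exp(-s^c).\label{eq:low}
\end{gather}
If $T(w)<E_j(w)$, then
\begin{equation}\label{eq:light}
\mu\{w'\sim_jw:T'<E'_j\}\le2e^{-E_j(w)/10}.
\end{equation}
If $T(w)>4$, then there is $j$ with $E_j(w)=T(w)$ and
\begin{equation}\label{eq:heavy}
\mu\{w'\sim_jw:T'\le3T(w)\}\ge\tfrac12e^{-T(w)/10}.
\end{equation}
\end{lemma}

\begin{proof}
First let $z>0$ be arbitrary. Put $B^{J+1}=\RR^d$ and, for $j=J,\dots,1$,
\[
B^j=\bigl\{w\in B^{j+1}:\ \varphi\{w'\in B^{j+1}:w'\sim_jw\}\le ze^{-E_j(w)/10}\bigr\}.
\]
At each step, the prior mass is replaced by a definable approximation within a factor $2$, as Lemma \ref{lem:tame} allows. Let $T=E_j$ on $B^{j+1}\setminus B^j$ and $T=0$ on $B^1$. Then $T<E_j$ implies $w\in B^j$, and $w\in B^{j+1}$ implies $T\le E_j$. This gives (\ref{eq:light}) and (\ref{eq:heavy}) for $\mu=\varphi/z$.

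Put $\Pi(s)=\varphi\{T\le s\}$ and $z_*(n)=(\EE\sqrt{Z_n})^2$. For $a\ge1$, $Z_{n/a}$ is the image of $Z_n$ under the Ornstein--Uhlenbeck operator with correlation $a^{-1/2}$, so $z_*$ is nonincreasing. Also $n^{-C}\le z_*(n)\le1$ for large $n$.

\emph{A second moment bound.} We claim that, for $s\ge1$ and $a\ge20J^2$,
\begin{equation}\label{eq:F1}
\Pi(s)\le\max\{z,\ Ce^{J^2s/a}z_*(n/a)\}.
\end{equation}
Suppose $\Pi(s)>z$, and let $\sigma$ be $\varphi$ conditioned on $T\le s$. For a pair $(w,w')$, let $E$ be the largest energy of a profile that occurs in a pair with $|\vt_j\cdot\vt_k'|\ge1$, with $E=0$ if there is none. Then $\vt\cdot\vt'\le J^2\max(E,1)$. If $i<E\le i+1$ with $i\ge s$, the profile of energy $E$ has correlation at least $1/(i+1)$ with a profile of the other point. By Lemma \ref{lem:box}(b) and (\ref{eq:light}), such pairs have $\sigma\otimes\sigma$-measure at most $C(i+1)^De^{-i/10}$. Thus $U=\int L(\vt/\sqrt a)\,d\sigma$ satisfies $\EE U=1$ and $\EE U^2\le Ce^{J^2s/a}$. H\"older's inequality gives $(\EE\sqrt U)^2\ge1/\EE U^2$, which proves (\ref{eq:F1}).

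\emph{A testing bound.} Let $s\ge5$, and consider the points of $B^{j+1}\setminus B^j$ with $s<T\le s+1$. Choose among them a maximal family whose $j$th profiles have mutual distances greater than $2$. By (\ref{eq:heavy}), it has at most $Ce^{s/10}\Pi(4s)/z$ members. Apply (\ref{eq:test}) with $e(w)=\vt_j/|\vt_j|$. By Lemma \ref{lem:box}(c) and Gaussian concentration, the profiles within distance $2$ of one member contribute at most $Ce^{-0.4s}$ to $\PP(\Omega^c)$. Summing over $j$,
\begin{equation}\label{eq:F2}
\EE\sqrt{Z_{tn}(\{s<T\le s+1\})}\le Ce^{-s/400}\left(\sqrt{\Pi(4s)}+\Pi(4s)/\sqrt z\right).
\end{equation}

\emph{Choice of $z$.} Let $\hat\Pi$ be a definable approximation of $\Pi$ within a factor $2$. Let $z(n)$ be the infimum of the $z$ such that $\hat\Pi(s)\le4z\exp(10^{-4}s)$ for all $s\ge1$. If this condition holds, then summing (\ref{eq:F2}) gives $z_*(n)\le Cz$. If it fails, then (\ref{eq:F1}) gives $z\le Cz_*(n/a_0)$, where $a_0=10^4J^2$. Hence
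\[
cz_*(n)\le z(n)\le Cz_*(n/a_0).
\]
The definable ratio $z(2a_0n)/z(n)$ has a limit, which is not zero because $z(n)\ge n^{-C}$. Therefore $z_*(2n)\ge cz_*(n)$ for large $n$, and hence for all $n>0$. It follows that $z(n)$ and $z_*(n)$ are comparable, and that $z_*(n/a)\le Ca^{D_1}z_*(n)$ for all $a\ge1$ and $n>0$.

Now fix $z=z(n)$. Taking $a=20J^2s$ in (\ref{eq:F1}) gives (\ref{eq:mass}), and then (\ref{eq:F2}) gives (\ref{eq:tail}). Borell's reverse hypercontractive inequality \cite{Bor} states that the Ornstein--Uhlenbeck operator $O_\rho$ satisfies $\|O_\rho U\|_{p'}\ge\|U\|_p$ for $U\ge0$, $p'<p<1$ and $\rho^2\le(1-p)/(1-p')$. With $p=1/2$ and $p'=1-a/2$, it yields
\[
\PP(Z_{tn}<z_*(atn)/e)\le e^{1-a/2}\qquad(a\ge4).
\]
Since $z_*(atn)\ge ca^{-D_1}z(n)$, this proves (\ref{eq:low}).
\end{proof}

\section{Marginal Likelihood under a Shift}\label{sec:shift}

By eq.(\ref{eq:g}), the learning curve is determined by the variables $Z(\theta(w)+W)$. This section estimates them for individual $w$. We write $Z(B;Y)=\int_BL_Y(\theta')\,d\mu(w')$.

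Let $\nu=c(1+T)^{-D_1-1}\mu$, where $c\le1$ is chosen by (\ref{eq:mass}) so that $\nu$ has mass at most $1$. The \emph{entropy} $S_A(w)$ is a definable function such that
\[
|S_A(w)+\log\nu\{w':w'\sim_Aw\}|\le1 .
\]
In particular $\nu([w]_A)\le e^{1-S_A(w)}$. We discard the null sets on which $S_A$, or the function $R$ below, is infinite. Put $u_j=W(\theta_j)/|\theta_j|$, with $u_j=0$ if $\theta_j=0$, and
\[
\ell_A=\log L_{\theta+W}(\theta_A)=tE_A/2+W(\theta_A),\qquad
\Lambda_k=\max_{A:\ \max A=k}(\ell_A-S_A).
\]

\subsection{Regular parameters}

Let $\kappa$ be larger than a constant $\kappa_0$, and put $r=e^{\sqrt\kappa}$. Let $N_A(w)$ be the set of $w'$ such that every $\vt_j$ with $j\in A$ is nonzero and has correlation at least $1/r$ with some profile of $w'$. Let $\tau_A(w)$ be the supremum of the $\tau\le2$ such that
\begin{equation}\label{eq:tau}
S_{A\cup I}-S_A\ge\tau E_I/2-\kappa(\sqrt{E_I}+1)\qquad\mbox{for all }I\subset A^c .
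\end{equation}
Let $C_A(w)$ be the set of $w'\sim_Aw$ such that
\[
\tau_A(w')\ge\tau_A(w),\qquad S_A(w')\ge S_A(w)-\kappa,\qquad\vt_{A^c}\cdot\vt'\ge-\kappa^3 .
\]
We call $w$ \emph{$\kappa$-regular} if the following hold for every $A$ with $E_A(w)\le r$.
\begin{itemize}
\item[(R1)] If $A\ne\emptyset$, then $\nu(N_A(w))\le e^{\kappa-S_A(w)}$.
\item[(R2)] If $A=\{k\}$ and $T(w)<E_k(w)$, then $\nu(N_A(w))\le e^{\kappa-E_k(w)/10}$.
\item[(R3)] If $\tau_A(w)\ge1$, then $\nu(C_A(w))\ge e^{-\kappa-S_A(w)}$.
\end{itemize}
None of these conditions involves $t$. This will be essential in Section \ref{sec:proof}.

\begin{lemma}\label{lem:reg}
There is a definable $R(w)\ge\kappa_0$ with $\nu\{R>s\}\le Ce^{-s/8}$ such that, for every $x\ge R(w)$, the point $w$ is $\kappa$-regular for some $\kappa\in[x,x+1]$.
\end{lemma}

\begin{proof}
Fix $\kappa$ and $A$. Let ${\cal N}(w)$ be either $N_A(w)$ or $\{w':w'\sim_Aw\}$. For fixed $w'$, Lemma \ref{lem:box}(b) shows that the points $w$ with $E_A\le r$ and $w'\in{\cal N}(w)$ meet at most $r^C$ of the $A$-boxes. By Fubini's theorem, every measure $\nu_1\le\nu$ satisfies
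\begin{equation}\label{eq:count}
\int_{E_A\le r}\frac{\nu({\cal N}(w))}{\nu_1([w]_A)}\,d\nu_1(w)\le r^C .
\end{equation}
Markov's inequality with $\nu_1=\nu$ bounds the set where (R1) fails. For (R2), take $\nu_1$ to be the restriction of $\nu$ to $\{T<E_k\}$ and use (\ref{eq:light}). In both cases the inequality holds with $2\kappa/3$ in place of $\kappa$ in the exponent, outside a set of measure $Cr^Ce^{-\kappa/3}$.

For (R3), call $w$ typical if $E_A\le r$ and $e^{-S_A(w)}\le e^{\kappa/3}\nu([w]_A)$. By (\ref{eq:count}), the other points with $E_A\le r$ have measure at most $Cr^Ce^{-\kappa/3}$. Fix an $A$-box of mass $m$, and let $U$ be the set of its typical points with $\tau_A\ge1$. Any $w,w'\in U$ satisfy $w'\sim_Aw$ and $S_A(w')\ge S_A(w)-\kappa$. The points $w\in U$ for which
\[
\nu\{w'\in U:\tau_A(w')\ge\tau_A(w)\}<2e^{-\kappa/3}m
\]
form an upper level set of $\tau_A$ in $U$, so they have total mass at most $2e^{-\kappa/3}m$.

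Suppose that $w,w'\in U$ and $\vt_{A^c}\cdot\vt'<-\kappa^3$. Then $|\vt_j\cdot\vt_k'|\ge\kappa^3/J^2$ for some $j\notin A$ and some $k$. If $k\in A$, we also have $|\vt_j\cdot\vt_k'|=|\vt_j\cdot(\vt_k'-\vt_k)|\le4\sqrt{E_j}$. In either case, one of the two points has a profile with index outside $A$ and energy $E\ge\kappa^3/J^2$, whose correlation with a profile of the other point is at least $1/(rE)$. Fix the other point, and let $i\le E<i+1$. The profile lies in one of $C(r(i+1))^D$ boxes. By (\ref{eq:tau}) and typicality, each box accounts for mass at most
\[
m\exp\bigl(1+\kappa/3+\kappa(\sqrt{i+1}+1)-i/2\bigr).
\]
Summing over $i$ shows that these pairs have mass at most $e^{-\kappa}m^2$. Outside a set of $w$ of mass $e^{-2\kappa/3}m$, the offending $w'$ therefore have mass at most $e^{-\kappa/3}m$. Every remaining $w\in U$ satisfies
\[
\nu(C_A(w))\ge e^{-\kappa/3}m\ge e^{-2\kappa/3-S_A(w)} .
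\]

All three inequalities have been obtained with room to spare. By Lemma \ref{lem:tame}, the irregular points thus lie in a definable family of sets $B_\kappa$ with $\nu(B_\kappa)\le Ce^{-\kappa/4}$. The function $\rho(w)=\int_{\kappa_0}^\infty e^{\kappa/8}1_{B_\kappa}(w)\,d\kappa$ has $\int\rho\,d\nu\le C$. Take a definable $\hat\rho$ with $\rho\le\hat\rho\le2\rho$, and put $R=\max\{\kappa_0,8\log(1+\hat\rho)\}$.
\end{proof}

\subsection{A lower bound}

The next lemma uses the truncated second moment method, familiar from sparse signal detection \cite{Ing}. The use of convexity to improve the probability follows Paouris and Valettas \cite{PV}. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:second}
Let $\sigma$ be a probability measure on the parameters, let $I\subset\{1,\dots,J\}$, and let $v(w)=\theta_I(w)+\zeta(w)$ with $|\zeta|\le6J$. Suppose that
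\[
\sigma\bigl([w]_A\cap\{E\le E_A\le E+1\}\bigr)\le\exp\bigl(\kappa(\sqrt E+1)-tE/2\bigr)
\]
for all $w$, all nonempty $A\subset I$ and all $E\ge0$. If $\kappa\ge\kappa_0$, then $U=\int L(v)\,d\sigma$ satisfies $\PP(\log U<-\kappa^4)\le e^{-\kappa}$.
\end{lemma}

\begin{proof}
Let $\chi(w)$ be the indicator that $W(\theta_j)\le|\theta_j|^2-2\kappa|\theta_j|$ for all $j\in I$, and put $U_0=\int\chi L(\theta_I)\,d\sigma$. By orthogonality, $\EE U_0\ge\Phi(-2\kappa)^J$.

For a pair $(w,w')$, let $A$ and $A'$ collect the indices $j$ and $k$ of the pairs in $I\times I$ with $|\vt_j\cdot\vt_k'|\ge1$. By symmetry, suppose that $E_A(w)\le E:=E_{A'}(w')$. When $\chi(w)=1$,
\[
L(\theta_A)\le\exp(|\theta_A|^2/2-2\kappa|\theta_A|)\le1+\exp(tE/2-2\kappa\sqrt E).
\]
Also $\EE[L(\theta_{I\setminus A})L(\theta'_I)]\le e^{2J^2}$. For fixed $w$ and $A'$, the points $w'$ with $i\le E\le i+1$ meet at most $C(i+2)^{DJ}$ of the $A'$-boxes. Hence
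\[
\EE U_0^2\le C+C\sum_{i\ge0}(i+2)^{DJ}e^{\kappa(\sqrt i+1)-ti/2}\bigl(1+e^{ti/2-2\kappa\sqrt i}\bigr)\le e^{C\kappa^2}.
\]
By the Paley--Zygmund inequality, $U_0\ge e^{-C\kappa^2}$ with probability at least $e^{-C\kappa^2}$.

Write $L(v)=L(\theta_I)e^{\eta-|\zeta|^2/2}$ with $\eta=W(\zeta)-\zeta\cdot\theta_I$. Under the tilt by $L(\theta_I)$, the variable $\eta$ is centered normal with variance $|\zeta|^2$. The part of $U_0$ where $\eta<-a\kappa$ thus has expectation at most $e^{-ca^2\kappa^2}$. Taking the constant $a$ large, we get $\PP(U\ge e^{-C\kappa^2})\ge e^{-C\kappa^2}$ with a new $C$.

The variable $\log U$ is a limit of convex functions of finitely many Gaussian coordinates. By Ehrhard's inequality \cite{Ehr}, $h(s)=\Phi^{-1}(\PP(\log U\le s))$ is therefore concave. We have shown that $h(-C\kappa^2)\le C'\kappa$ for suitable constants. Since $\EE U=1$, Markov's inequality gives $h(C''\kappa^2)\ge C'\kappa+1$. Concavity now gives $h(-\kappa^4)\le-c\kappa^2$.
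\end{proof}

\begin{lemma}\label{lem:lower}
For $x\ge R(w)$, with probability at least $1-Ce^{-x}$,
\[
\log Z(\theta+W)\ge\max_A\Bigl(\ell_A-S_A-\sum_{j\in A}E_j^{1/4}\Bigr)-Cx^4 .
\]
\end{lemma}

\begin{proof}
For each $A$, put $x_A=\max\{x,\log^2(2+E_A)\}$ and choose $\kappa\in[x_A,x_A+1]$ such that $w$ is $\kappa$-regular. Then $E_A\le r$. Suppose that $\tau_A(w)\ge t$, which is a deterministic condition. Let $\sigma$ be $\nu$ conditioned on $C_A(w)$.

Let $A'\subset A^c$. The intersection of $C_A(w)$ with an $A'$-box splits into at most $r^C$ parts, each in a single $(A\cup A')$-box. A part that contains $w'$ has $\nu$-mass at most
\[
e^{1-S_{A\cup A'}(w')}\le\exp\bigl(1-S_A(w)+\kappa+\kappa(\sqrt{E'_{A'}}+1)-tE'_{A'}/2\bigr).
\]
By (R3), $\sigma$ satisfies the hypothesis of Lemma \ref{lem:second} with $I=A^c$ and $5\kappa$ in place of $\kappa$. Apply that lemma to $v(w')=\theta'-\theta_A$. Since
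\[
L_{\theta+W}(\theta')=\exp(\ell_A+\theta_{A^c}\cdot\theta')\,L(\theta'-\theta_A)
\]
and $\mu\ge\nu$, we get $\log Z(\theta+W)\ge\ell_A-S_A-C\kappa^4$ with probability at least $1-e^{-x}$. Here $C\kappa^4\le C'x^4+\sum_{j\in A}E_j^{1/4}$. A union bound covers all $A$ with $\tau_A(w)\ge t$.

With probability at least $1-Ce^{-x}$, we have $\sqrt2|u|+J\le x$. On this event, let $A$ attain the maximum in the statement. Comparing $A$ with $A\cup I$ gives (\ref{eq:tau}) with $\tau=t$. Hence $A$ is one of the sets covered above.
\end{proof}

\subsection{The threshold}

Put $Q(w)=\max\{R(w),T(w)\}$. Call an index $k$ \emph{large} for $w$ if $E_k\ge Q^{C_0}$, where $C_0$ is a sufficiently large constant. For such $k$, define
\[
\Gamma_k=\{w':|\vt_k\cdot\vt_l'|\ge E_k^{-2}\mbox{ for some }l\},\qquad
\Gamma_k^*=\Gamma_k\setminus\bigcup_{i>k}\Gamma_i .
\]

\begin{lemma}\label{lem:thr}
Let $k$ be large for $w$, and put $E=E_k$. Then
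\begin{equation}\label{eq:null}
\mu(\Gamma_k\cap\{T\le E^2\})+\EE\sqrt{Z(\Gamma_k)}\le Ce^{-cE}.
\end{equation}
Outside an event of probability $C\exp(-cE^{1/16})$,
\begin{align}
\Lambda_k\ge E^{1/3}&\ \Longrightarrow\ Z(\theta+W)\ge\exp(E^{1/4}),\label{eq:above}\\
\Lambda_k\le-E^{1/3}&\ \Longrightarrow\ Z(\Gamma_k^*;\theta+W)\le\exp(-E^{1/4}).\label{eq:below}
\end{align}
\end{lemma}

\begin{proof}
Lemma \ref{lem:lower} with $x=E^{1/16}$ gives (\ref{eq:above}).

Let $B$ be the set of $w'$ such that either $T'>E^2$, or $|\vt_i\cdot\vt_l'|\ge E^{-2}$ for some $i\le k$ and some $l$ with $E_l'>E^2$. In the second case the correlation is at least $(E'_l)^{-2}$. Lemma \ref{lem:box}(b) and (\ref{eq:light}) give $\mu(B\cap\{T\le E^2\})\le Ce^{-cE^2}$. With (\ref{eq:tail}), we get $\EE\sqrt{Z(B)}\le Ce^{-cE^2}$.

Choose $\kappa\in[E^{1/4},E^{1/4}+1]$ such that $w$ is $\kappa$-regular. For $w'\in\Gamma_k\setminus B$, let $A$ be the set of $i\le k$ with $|\vt_i\cdot\vt_l'|\ge E^{-2}$ for some $l$. Then $\max A=k$ and $E_A\le r$. The correlations involved are at least $E^{-4}\ge1/r$, so $w'\in N_A(w)\subset N_{\{k\}}(w)$. Outside $B$ we have $\mu\le E^C\nu$. Now (R2) gives (\ref{eq:null}).

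On $\Gamma_k^*$, the shift by the profiles $\theta_i$ with $i>k$ changes the integrand by a bounded factor. The remaining shift has squared norm at most $2JE$. By (\ref{eq:CM}), $Z(\Gamma_k^*\cap B;\theta+W)\le e^{-E}$ outside an event of probability $Ce^{-cE^2}$.

Finally, consider the points $w'\in\Gamma_k^*\setminus B$ with a given set $A$. They satisfy $\theta_{A^c}\cdot\theta'\le C$. With $a_i=\theta_i\cdot\theta'/|\theta_i|$,
\[
\EE[L_{\theta+W}(\theta')\mid(u_i)_{i\in A}]
\le C\prod_{i\in A}e^{(|\theta_i|+u_i)a_i-a_i^2/2}
\le C\exp\Bigl(\ell_A+\frac12\sum_{i\in A}u_i^2\Bigr).
\]
If $\ell_A-S_A\le-E^{1/3}$ and $\sum_{i\in A}u_i^2\le E^{1/4}$, then (R1) bounds the conditional expectation of their contribution by $\exp(-E^{1/3}+CE^{1/4})$. Markov's inequality and a sum over $A$ give (\ref{eq:below}).
\end{proof}

\subsection{An integrable bound}

\begin{lemma}\label{lem:env}
There is a definable function $b(w)$, independent of $t$, with $\exp(-Q^{1/20})\le b\le Q^C$, such that
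\[
\|1/Z(\theta+W)\|_4\le Cb(w),\qquad\int Q^pb\,d\mu\le C_p\quad\mbox{for every }p\ge0 .
\]
\end{lemma}

\begin{proof}
Fix a large constant $a$, and let $s\ge Q^{C_0a^J}$. Among the $J+1$ numbers $y=s^{a^{-i}}$, $1\le i\le J+1$, there is one for which $(y,y^a]$ contains no energy of $w$. Every $k$ with $E_k>y$ is then large. Let $\Gamma$ be the union of the corresponding sets $\Gamma_k$. By (\ref{eq:low}) and (\ref{eq:null}),
\[
\PP\bigl(Z(\Gamma^c)<e^{2J^2}y^{-a}\bigr)\le C\exp(-y^{ac}).
\]
On $\Gamma^c$, the shift by the profiles with $E_k>y$ changes the integrand by a factor at most $e^{2J^2}$. The rest of the shift has squared norm at most $2Jy$. If $ac\ge2$, then (\ref{eq:CM}) gives $\PP(Z(\theta+W)<1/s)\le Ce^{-y}\le C\exp(-s^{c'})$. Hence $\|1/Z(\theta+W)\|_8\le CQ^{C_1}$ for a constant $C_1$.

Put $b=Q^{C_1}$ where $T<R^8$, and $b=\exp(-Q^{1/20})$ where $T\ge R^8$. In the second region $Q=T$, and (\ref{eq:heavy}) gives an index $j$ with $E_j=T$ and $S_{\{j\}}\le T/10+C\log T$. By Lemma \ref{lem:lower} with $x=T^{1/8}$, we have $\log Z(\theta+W)\ge T/4-C$ with probability at least $1-Ce^{-x}$. H\"older's inequality and the bound on the eighth moment prove the first claim.

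In the first region, $Q\le R^8$ and $\mu\le R^C\nu$, so the integral is bounded by Lemma \ref{lem:reg}. In the second region it is bounded by (\ref{eq:mass}).
\end{proof}

\section{Convergence of the Learning Curve}\label{sec:proof}

This section completes the proofs. By eq.(\ref{eq:g}),
\begin{equation}\label{eq:gamma}
g(tn)=\sum_{j=1}^J\int\gamma_j\,d\mu,\qquad\gamma_j(w)=-\EE\left[\frac{W(\theta_j)}{Z(\theta+W)}\right].
\end{equation}
The function $\gamma_j$ can have size $\sqrt{E_j}$, but only near a threshold. To measure the distance from the thresholds, put
\[
d_A=\frac{|tE_A/2-S_A|}{\sqrt{E_A}},\qquad h_t(w)=1+\sum_{A:\ E_A>0}\sqrt{E_A}\,e^{-c_0d_A^2},
\]
where $c_0>0$ is a sufficiently small constant. Since $E_A$ and $S_A$ do not depend on $t$,
\begin{equation}\label{eq:avg}
\int_1^2h_t(w)\,dt\le C\qquad\mbox{for every }w.
\end{equation}

\subsection{Domination}

For a large index $j$, let $d_j$ be the minimum of $d_A$ over the sets with $\max A\ge j$. We claim that
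\begin{equation}\label{eq:dom1}
|\gamma_j|\le Cb\left(E_j^{-1}+\sqrt{E_j}\,e^{-cd_j^2}\right).
\end{equation}
If $d_j\le2$, this follows from H\"older's inequality. Otherwise, let $Z^+=Z(\theta+W)$, and let $Z^-$ be the same variable with $u_j$ replaced by $-u_j$. Then
\[
\gamma_j=-\tfrac12\EE[W(\theta_j)(1/Z^+-1/Z^-)] .
\]
By H\"older's inequality and Lemma \ref{lem:env}, we may discard the event $|u|>\min(d_j/4,\sqrt{E_j})$. We may also discard the exceptional events of Lemma \ref{lem:thr} for $k\ge j$, and their reflections. On the remaining event, if $\max A=k\ge j$, then $\ell_A-S_A$ has the sign of $tE_A/2-S_A$ and absolute value at least $E_k^{1/3}$. This holds both before and after the reflection.

If one of these signs is positive, then $Z^\pm\ge\exp(E_j^{1/4})$ by (\ref{eq:above}). If all are negative, then by (\ref{eq:below}) the set $\bigcup_{k\ge j}\Gamma_k$ contributes at most $J\exp(-E_j^{1/4})$ to $Z^\pm$. Outside this set, the reflection multiplies the integrand by $1+O(E_j^{-2})$. Thus
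\[
|1/Z^+-1/Z^-|\le CE_j^{-2}/Z^++C\exp(-E_j^{1/4})/(Z^+Z^-).
\]
In both cases (\ref{eq:dom1}) follows from Lemma \ref{lem:env} and $E_j\ge Q^{C_0}$. If $j$ is not large, then $|\gamma_j|\le C\sqrt{E_j}\,b\le CQ^{C_0}b$. Therefore, for all $j$ and $w$,
\begin{equation}\label{eq:dom}
|\gamma_j|\le CQ^{C_0}b\,h_t .
\end{equation}

\subsection{Separation of low and high energies}

For $s\ge1$ and $y_0<y_1$, let
\[
\cO=\{w:Q\le s,\ \mbox{and no }E_j\mbox{ lies in }(y_0,y_1)\}.
\]
By (\ref{eq:mass}), $\mu(\cO)\le Cs^{D_1}$. The limits $\lim_n\mu\{Q\le s,\ E_j\le y\}$ exist by Lemma \ref{lem:tame}, and they are bounded and monotone in $y$. Given $\varepsilon>0$, we can therefore choose $s$ by Lemma \ref{lem:env}, and then $y_0$, so that
\begin{equation}\label{eq:gap}
\limsup_{n\to\infty}\int_{\cO^c}Q^{C_0}b\,d\mu\le\varepsilon\qquad\mbox{for every }y_1>y_0 .
\end{equation}

For $w\in\cO$, call $j$ \emph{high} if $E_j\ge y_1$ and \emph{low} otherwise. We take $y_1\ge s^{C_0}$, so that high indices are large. Let $\lo$ be the sum of the low $\theta_j$, and let $A^{\rm hi}$ be the set of high indices in $A$. Define
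\[
\cA=\{\ell_{A^{\rm hi}}<S_A\mbox{ for all $A$ with }A^{\rm hi}\ne\emptyset\},\qquad
\alpha=\PP(\cA),\qquad\alpha_j=-\EE[W(\theta_j)1_\cA].
\]
For a high $j$, the event $\cA$ restricts $u_j$ to a half-line $u_j<u_j^*$, possibly empty, given the other coordinates. Hence $\alpha_j=|\theta_j|\,\EE\Phi'(u_j^*)$. Both $\alpha$ and $\alpha_j$ are thus integrals of nonnegative definable functions. Put
\[
\tilde\gamma_j=-\alpha\,\EE\left[\frac{W(\theta_j)}{Z(\lo+W)}\right]\quad(j\mbox{ low}),\qquad
\tilde\gamma_j=\alpha_j\,\EE\left[\frac1{Z(\lo+W)}\right]\quad(j\mbox{ high}).
\]
For a uniformly bounded scalar or vector function $v(w)$, put
\[
Z[v](Y)=\int vL_Y(\theta)\,d\mu,\qquad\bar Z[v](Y)=\int_\cO\alpha vL_Y(\lo)\,d\mu .
\]
Let $\tilde W$ be $W$ with the high coordinates $u_j$ resampled independently. Then $\tilde W$ is independent of $\cA$.

\begin{lemma}\label{lem:sep}
Fix $s$ and $y_0$, and let $y_1\to\infty$. The following hold uniformly in $n$, $t$ and $w\in\cO$.
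\begin{itemize}
\item[(a)] On $\cA$, the values of $Z[v]$ at $\theta+W$ and at $\lo+\tilde W$ differ by $o(1)$ in probability. The same holds for $\bar Z[v]$.
\item[(b)] $\|1/Z(\theta+W)-1_\cA/Z(\lo+\tilde W)\|_2=o(1)$.
\item[(c)] $|\gamma_j-\tilde\gamma_j|\le o(1)\,h_t$ for every $j$, and $\alpha_j=O(h_t)$ for high $j$.
\end{itemize}
\end{lemma}

\begin{proof}
If $k=\max A$ is high, then $\ell_{A^{\rm hi}}$ is normal with variance at least $E_k$. It lies within $2E_k^{1/3}$ of $S_A$ with probability $O(y_1^{-1/6})$. The variables $\ell_A-\ell_{A^{\rm hi}}$ are tight. With probability $1-o(1)$, therefore, $\cA$ implies the hypothesis of (\ref{eq:below}) for all high $k$, and $\cA^c$ implies the hypothesis of (\ref{eq:above}) for some high $k$.

Let $\Gamma$ be the union of the $\Gamma_k$ over the high $k$. On $\Gamma^c$, the likelihoods at $\theta+W$ and at $\lo+\tilde W$ have ratio $1+o(1)$ in probability, uniformly in $w'$. The variables $Z[1]$ and $\bar Z[1]$ at $\lo+\tilde W$ are tight, by (\ref{eq:mass}), (\ref{eq:tail}) and (\ref{eq:CM}). It remains to see that $\Gamma$ contributes $o(1)$. For $Z[v]$ at $\theta+W$, this is (\ref{eq:below}). At $\lo+\tilde W$, it follows for both integrals from (\ref{eq:null}) and (\ref{eq:CM}). For $\bar Z[v]$ at $\theta+W$, the expected contribution of $\Gamma_k^*$ is at most $C\exp(C\sqrt{y_0E_k}-cE_k)$ by (\ref{eq:null}). This proves (a).

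The difference in (b) tends to zero in probability, by (a) and (\ref{eq:above}). It is bounded in $L^4$ by Lemma \ref{lem:env}, (\ref{eq:low}) and (\ref{eq:CM}). This proves (b).

By (b), $|\gamma_j-\tilde\gamma_j|\le o(1)\sqrt{E_j}$, which settles the low indices. Let $j$ be high. If $d_j$ exceeds a constant depending on $y_0$ and $|u|\le d_j/4$, then reflecting $u_j$ does not change $1_\cA$. Hence $\alpha_j=O(\sqrt{E_j}\,e^{-cd_j^2})$. With (\ref{eq:dom1}), this gives
\[
|\gamma_j-\tilde\gamma_j|\le O(E_j^{-1})+\sqrt{E_j}\,\min\{o(1),\,O(e^{-cd_j^2})\}\le o(1)\,h_t ,
\]
provided $c_0\le c/2$.
\end{proof}

\subsection{Convergence of the low energy part}

Fix $t$. Call a random variable \emph{elementary} if it has the form
\[
\int\rho\,v\,L(p)\,d\mu\qquad\mbox{or}\qquad\int\rho\,W(p)L(p)\,d\mu .
\]
Here $p(w)$ is a definable partial sum of the $\theta_j$, and $v(w)$ is either such a sum or a definable scalar. Both are bounded uniformly in $n$ and $w$. The weight $\rho(w)$ is an integral of a nonnegative definable function, and $\int\rho\,d\mu$ is bounded.

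\begin{lemma}\label{lem:elem}
Elementary variables are bounded in $L^2$. As $n\to\infty$, any finite family of elementary variables and variables $Z[v]$, with $v$ as above, converges jointly in distribution, when vector variables are replaced by their norms.
\end{lemma}

\begin{proof}
The bound in $L^2$ is immediate. Each mass $\int\rho\,d\mu$ converges by Lemma \ref{lem:tame}. If its limit is zero, the variable tends to zero. Otherwise, replace the integral by an average over $k$ independent samples from the normalization of $\rho\mu$. The error in $L^2$ is $O(k^{-1/2})$, uniformly in $n$. Given the samples, the joint law of these averages depends continuously on the masses, the sampled scalars and the Gram matrix of the sampled vectors. These data are bounded, and all their joint moments converge by Lemma \ref{lem:tame}. This proves the claim for elementary variables.

It remains to approximate $Z[v]$ in probability by the elementary variable $\bar Z[v]$. Put $U=Z[v]-\bar Z[v]$ and $\psi=U/(1+|U|)$, regarded as functions of $Y$. The Cameron--Martin formula gives
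\[
\EE\left[\frac{\psi\cdot U}{Z}\right]
=\int v\cdot\EE\left[\frac\psi Z(\theta+W)\right]d\mu
-\int_\cO\alpha\,v\cdot\EE\left[\frac\psi Z(\lo+W)\right]d\mu .
\]
The integral over $\cO^c$ is $O(\varepsilon)$ for large $n$, by (\ref{eq:gap}). By Lemma \ref{lem:sep}(a) and (b), the two integrals over $\cO$ differ by at most $\varepsilon$ when $y_1$ is large. Thus $\EE[|U|^2/((1+|U|)Z)]=O(\varepsilon)$. Since $Z$ is tight, $U$ can be made arbitrarily small in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Let $\varepsilon>0$. Choose $s$ and $y_0$ as in (\ref{eq:gap}), and choose $\eta>0$ with $\eta\,\mu\{Q\le s\}\le\varepsilon$ for all large $n$. Put $\tilde g(t,n)=\sum_j\int_\cO\tilde\gamma_j\,d\mu$. By (\ref{eq:gamma}), (\ref{eq:dom}) and Lemma \ref{lem:sep}(c), we can fix $y_1$ so that
\[
|g(tn)-\tilde g(t,n)|\le{\cal E}(t,n):=\int\bigl(CQ^{C_0}b\,1_{\cO^c}+\eta1_\cO\bigr)h_t\,d\mu .
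\]
Only the factor $h_t$ depends on $t$. Hence (\ref{eq:avg}) gives
\[
\limsup_{n\to\infty}\int_1^2{\cal E}(t,n)\,dt\le C\varepsilon .
\]
For each $t$, ${\cal E}(t,n)$ is the integral of a nonnegative definable function, so it has a limit as $n\to\infty$. By Fatou's lemma there is one $t\in[1,2]$, independent of $n$, such that
\[
\lim_{n\to\infty}{\cal E}(t,n)\le C\varepsilon .
\]
Fix this $t$. Then $\int_\cO h_t\,d\mu$ is bounded for large $n$, and so are the integrals of the $\alpha_j$. The Cameron--Martin formula gives $\tilde g(t,n)=\EE[\Xi/Z]$, where
\[
\Xi=\int_\cO\Bigl(\sum_{j\ {\rm high}}\alpha_j-\alpha\,W(\lo)+\alpha|\lo|^2\Bigr)L(\lo)\,d\mu .
\]
This is a linear combination of elementary variables. By Lemma \ref{lem:elem}, $(\Xi,Z)$ converges in distribution. The variable $\Xi$ is bounded in $L^2$, and $1/Z$ is bounded in $L^4$ by (\ref{eq:low}). Therefore $\tilde g(t,n)$ converges to a finite limit.

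As the real variable $n$ tends to infinity, $tn$ takes every large value. Thus $g$ is eventually bounded and $\limsup g-\liminf g\le2C\varepsilon$. Since $\varepsilon$ is arbitrary, $g$ converges. Lemma \ref{lem:wn} gives $nG(n)\to\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Let $v_y(w)$ be the sum of the $\theta_j$ with $E_j\le y$. For fixed $t$ and $y$, Lemma \ref{lem:elem} shows that $|\langle v_y\rangle|=|Z[v_y]|/Z$ converges in distribution. We bound the remainder
\[
m_{tn}-\langle v_y\rangle=\sum_j\langle\theta_j1_{\{E_j>y\}}\rangle .
\]
Regard $\ell_A=\log L_Y(\theta_A)$ and $\Lambda_k$ as functions of $w$ and the observation $Y$. For a nonnegative function $\psi(w,Y)$, we have $\EE\langle\psi\rangle=\int\EE[\psi(w,\theta+W)/Z(\theta+W)]\,d\mu$. We split the $j$th term into three parts.

First, the parameters for which $j$ is not large have $Q^{C_0}>y$. By Lemma \ref{lem:env}, they contribute at most $C/y$ in $L^1$.

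Second, suppose that $j$ is large and $\Lambda_k>-E_k^{1/3}$ for some $k\ge j$. Then either the hypothesis of (\ref{eq:above}) holds, or $|\ell_A-S_A|<E_k^{1/3}$ for some $A$ with $\max A=k$. The latter event has probability at most $CE_j^{-1/6}e^{-cd_j^2}$. By H\"older's inequality, this part contributes at most $Cy^{-1/8}\int bh_t\,d\mu$ in $L^1$.

Third, let $\chi$ be the indicator of the remaining case. For two independent posterior samples, symmetry gives
\[
|\langle\chi\theta_j\rangle|^2\le2\langle\chi\,1_{\{E_j'\le E_j\}}|\theta_j\cdot\theta_j'|\rangle
\le4\bigl\langle\chi\,(E_j^{-2}+E_j\,Z(\Gamma_j)/Z)\bigr\rangle .
\]
We have $\Gamma_j\subset\bigcup_{k\ge j}\Gamma_k^*$. By (\ref{eq:below}) and Lemma \ref{lem:env}, the expectation is at most $C/y$.

As in the proof of Theorem \ref{thm:1}, there is $t$ with $\lim_n\int bh_t\,d\mu\le C$. For this $t$,
\[
\limsup_{n\to\infty}\EE|m_{tn}-\langle v_y\rangle|\le Cy^{-1/8}.
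\]
Hence $|m_n|$ converges in distribution, and so does $n\cG_n$ by Lemma \ref{lem:wn}. Fatou's lemma bounds the mean of the limit by $\lambda$.

For the model (\ref{eq:tent}), $K(w)=|w_1|^3/6$, so $\lambda=1/3$. Take the two halves of the tent as the nonzero profiles. They have equal energies, so $v_y$ vanishes outside $\{E_J\le y\}$. This set has bounded $\mu$-mass by (\ref{eq:mass}), and on it the tent has width $O(n^{-1/3})$. Since $w_2$ is uniform and independent of $w_1$, the pairs of overlapping tents in this set have mass $O(n^{-1/3})$. Thus $\EE|Z[v_y]|^2\to0$ for every $y$, and the limit distribution is concentrated at zero. \qed

\section{Discussion}

Three aspects of the result deserve comment.

First, the proof divides the learning curve into two contributions. The terms of $\Xi$ that contain $\alpha$ describe fluctuations of the posterior mean of size $n^{-1/2}$, as in analytic models. The terms $\alpha_j$ come from parameters whose log likelihood is close to their entropy. By the proof of Theorem \ref{thm:2}, profiles of high energy do not affect the posterior mean of a typical sample. Their contribution to $G(n)$ is nevertheless exactly what is needed to make the total equal to $\lambda/n$. For the model (\ref{eq:tent}), the average of $n\cG_n$ over any fixed number of data sets tends to $0$ although $\lambda=1/3$. Learning coefficients estimated from simulated generalization errors should be read with this possibility in mind.

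Second, phase transitions are described in \cite{W26} as a characteristic of hierarchical learning. Lemma \ref{lem:thr} exhibits a sharp transition for each group of pieces of high energy. It takes place when $tE_A/2$ crosses $S_A$, over a relative change of order $E_A^{-1/2}$ in the sample size. If many such transitions occurred at nearly the same sample sizes, then $nG(n)$ could oscillate while the free energy changed only by $o(1)$. Definability is what excludes this: it turns the bound (\ref{eq:avg}), which is an average over sample sizes, into a bound at every large sample size.

Third, we state the limits of the result. The architecture is fixed as $n$ grows, the inputs are bounded, the noise is Gaussian, and the true function is realizable. We obtain no rate for the remainder, and we do not compute $\lambda$ for a general architecture. The activation function enters only through (A1). Networks that combine ReLU units with softmax attention have curved pieces and are not covered.

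\section{Conclusion}

We proved that the Bayesian generalization error of a ReLU network of any depth and width is $\lambda/n+o(1/n)$ at every realizable true function, where $\lambda$ is the volume exponent of the Kullback--Leibler divergence. The learning curve of singular learning theory thus extends to piecewise linear networks. The extension requires a different mechanism, since a positive part of the average error can be carried by rare samples.

\end{document}
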